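# The Almost Sure Rate of Temporal-Difference Learning without Positive Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear temporal-difference learning of a discounted cost is studied for Harris recurrent chains that need not have an invariant probability. Two laws of the iterated logarithm are proved under second-moment conditions, a condition on one Poisson equation and a lower bound on the gain. First, for step sizes inversely proportional to an occupation time $L_n$, the error multiplied by $(L_n/(2\log\log L_n))^{1/2}$ has an explicit ellipsoid as its limit set. The case $L_n=n$ gives the bound of Tadić (2002) under weaker conditions and with the best constant. The second law concerns null recurrent chains with a one-step minorization and a Green function $G$ that is regularly varying with index in $(0,1)$. For nonincreasing deterministic steps asymptotic to $\gamma/G(n)$, the error is at most $G(n)^{-1/2}(\log n)^{1/\kappa+o(1)}$, where $\kappa\in(0,2)$ solves an explicit equation. The exponent $1/\kappa$ is exact whenever the noise reaches the slowest modes. Applications to a unit-root autoregression and a critically loaded M/G/1 queue are given.

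## 1. INTRODUCTION

Temporal-difference learning (Sutton, 1988) fits a parametric model to the cost-to-go of a Markov chain from a single trajectory. Its almost sure convergence for linear models was proved by Tsitsiklis and Van Roy (1997) and Tadić (2001). Tadić (2002) obtained the rate $O(n^{-1/2}(\log\log n)^{1/2})$ for positive Harris chains, under moment, mixing and gain conditions.

These results need a stationary distribution. They therefore exclude basic recurrent models, such as a queue at full load or an autoregression with a unit root. For such chains and square integrable features, the average drift of the algorithm per iteration is zero. Information arrives in bursts separated by excursions of infinite mean length.

In this paper, positive recurrence is removed. Under second-moment, Poisson equation and gain conditions, steps based on an occupation time are shown to obey an exact law of the iterated logarithm (Theorem 1). This contains and sharpens the rate of Tadić (2002). For regularly varying null recurrent chains with a one-step minorization, the analogous deterministic steps obey a different law (Theorem 2). If the noise is nondegenerate, the iterated logarithm is replaced by a power of $\log n$, and this power is determined exactly. No earlier almost sure rate for temporal-difference learning on null recurrent chains is known to the author.

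Section 2 states the results and compares them with earlier work. Sections 3 and 4 treat special cases and examples. The proofs are in the appendices.

## 2. MAIN RESULTS

Let $\{X_n\}_{n\ge0}$ be a Markov chain with kernel $P$ on a Borel subset $E$ of $\mathbb R^{d'}$. Let $c:E^2\to\mathbb R$ and $\phi:E\to\mathbb R^d$ be Borel functions. Fix $\alpha\in(0,1)$ and $\lambda\in[0,1]$, and put $\rho=\alpha\lambda$. The algorithm is

$$\theta_{n+1}=\theta_n+\gamma_{n+1}\big(c(X_n,X_{n+1})+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n)\big)e_{n+1},\tag{1}$$

$$e_{n+1}=\rho e_n+\phi(X_n),\tag{2}$$

where $\gamma_n>0$ and $e_0$ is deterministic (usually zero). For a function $f$ of two states, write $\bar f(x)=\int f(x,y)P(x,dy)$. The following assumptions are used.

**H1.** The chain is Harris recurrent, with $\sigma$-finite invariant measure $\pi$.

**H2.** $\pi(\|\phi\|^2)<\infty$, the matrix $\pi(\phi\phi^T)$ is positive definite, and $\sum_{m\ge0}\rho^m\pi(\|\phi\|P^m\overline{|c|})<\infty$.

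Define

$$A=\sum_{m\ge0}\rho^m\pi\big(\phi\,P^m(\phi-\alpha P\phi)^T\big),\qquad b=\sum_{m\ge0}\rho^m\pi(\phi\,P^m\bar c).$$

Then $A=\pi(\phi\phi^T)-(\alpha-\rho)\sum_m\rho^m\pi(\phi P^{m+1}\phi^T)$. Since $P$ is a contraction on $L^2(\pi)$,

$$\theta^TA\theta\ge\frac{1-\alpha}{1-\rho}\,\theta^T\pi(\phi\phi^T)\theta.\tag{3}$$

Hence the smallest real part $\mu$ of an eigenvalue of $A$ is positive. Put

$$\theta_*=A^{-1}b,\qquad \delta(x,y)=c(x,y)+\alpha\theta_*^T\phi(y)-\theta_*^T\phi(x),\qquad \delta_{n+1}=\delta(X_n,X_{n+1}).$$

**H3.** $\sum_{m\ge0}(m+1)\rho^m\,\pi\big(\|\phi\|^2P^m\overline{\delta^2}\big)^{1/2}<\infty$.

Let $w=\sum_m\rho^mP^m\bar\delta$ where $\sum_m\rho^mP^m\overline{|\delta|}$ is finite, and $w=0$ elsewhere. Then $\pi(\phi w)=b-A\theta_*=0$.

**H4.** There is $u\in L^2(\pi)+L^\infty(\pi)$ such that $u-Pu=\phi w$ holds $\pi$-a.e. and

$$\iint\|u(y)-Pu(x)\|^2P(x,dy)\pi(dx)<\infty.$$

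Assumption H1 allows $\pi(E)=\infty$ and periodicity. Assumption H2 defines the target $\theta_*$, and H3 makes the update at $\theta_*$ square integrable. The cost itself need not be integrable. Assumption H4 involves the single function $\phi w$, and no mixing rate is imposed on the features. Section 3 gives cases in which H4 is automatic.

Let $\mathbb P_\pi$ be the $\sigma$-finite stationary law of the two-sided chain, and let $\mathbb E_\pi$ denote integration with respect to it. With $\tilde e_{n+1}=\sum_{i\le n}\rho^{n-i}\phi(X_i)$, define

$$D_{n+1}=\tilde e_{n+1}\big(\delta_{n+1}+\rho w(X_{n+1})-w(X_n)\big)+u(X_{n+1})-Pu(X_n),\qquad \Omega=\mathbb E_\pi D_1D_1^T.$$

The matrix $\Omega$ is shown to be finite in Appendix A.

**Theorem 1.** *Let H1–H4 hold. Let $h\ge0$ be bounded with $\pi(h)=1$, and put $L_n=\sum_{k=1}^nh(X_k)$. Suppose that the steps, which may be random, satisfy w.p.1*

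$$\gamma_nL_n\to\gamma,\qquad \sum_{k\ge n}|\gamma_k-\gamma_{k+1}|=O(\gamma_n),\tag{4}$$

*where $\gamma$ is a constant with $\gamma\mu>1/2$. Put*

$$\Sigma=\gamma^2\int_0^1t^{\gamma A-I}\,\Omega\,t^{\gamma A^T-I}\,dt.$$

*Then, for any initial condition and w.p.1, the sequence*

$$\Big(\frac{L_n}{2\log\log L_n}\Big)^{1/2}(\theta_n-\theta_*)$$

*is bounded, and its set of limit points is $\{\Sigma^{1/2}z:\|z\|\le1\}$. In particular, the upper limit of its norm is $\|\Sigma\|^{1/2}$.*

The steps $\gamma_n=\gamma/(1+L_n)$ satisfy (4). If $\pi$ is a probability, the choice $h\equiv1$ gives the usual harmonic steps. In the null recurrent case, their deterministic counterpart uses the expected occupation time. It is analyzed under one further assumption.

**H5.** (a) There are a set $B$ with $0<\pi(B)<\infty$, a probability $\nu$ and $\varepsilon_0>0$ such that $P(x,\cdot)\ge\varepsilon_0\nu$ for $x\in B$.

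(b) The Green function $G(n)=\pi(B)^{-1}\sum_{k<n}\nu P^k(B)$ is regularly varying with index $\beta\in(0,1)$.

This is the usual setting of $\beta$-null recurrence (Chen, 1999; Karlsen and Tjøstheim, 2001). Let $\Pi$ be the spectral projection of $A$ associated with all eigenvalues of real part $\mu$.

**Theorem 2.** *Let H1–H5 hold, and let $\theta_0$ be independent of the chain. Let $\gamma_n$ be deterministic and nonincreasing, with $\gamma_nG(n)\to\gamma$ and $\gamma\mu>1/2$. Then the equation*

$$\frac{\Gamma(\beta-\beta\kappa/2)}{\Gamma(\beta)\,\Gamma(1-\beta\kappa/2)}=2\gamma\mu\tag{5}$$

*has a unique root $\kappa\in(0,2)$, and*

$$\limsup_{n\to\infty}\frac{\log\big(G(n)^{1/2}\|\theta_n-\theta_*\|\big)}{\log\log n}\le\frac1\kappa\qquad\text{w.p.1}.\tag{6}$$

*If $\Pi\Omega\ne0$, then equality holds in (6) w.p.1.*

**Corollary 1.** *Under H5 and the conditions of Theorem 1, the left-hand side of (6) is at most $1/2$ w.p.1.*

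**Remark.** Since $1/\kappa>1/2$, when $\Pi\Omega\ne0$ the occupation-time steps give a strictly better rate than every schedule in Theorem 2. The exponent $1/\kappa$ depends only on $\beta$ and $\gamma\mu$. It decreases from $\infty$ to $1/2$ as $\gamma\mu$ increases from $1/2$ to $\infty$. The loss arises because deterministic steps keep shrinking during long excursions in which little is learned.

The closest earlier result is that of Tadić (2002), discussed in Section 3. Rates for general linear recursions were obtained by Chong et al. (1999) and Tadić (2004). Exact laws of the iterated logarithm for stochastic approximation with independent or martingale-type noise are found in Pelletier (1998), Koval and Schwabe (2003) and Zhang (2016). For $L_n=n$, the matrix $\Sigma$ has the form familiar from that literature. For nonlinear contractive algorithms with Markov noise, Qian et al. (2024) and Liu et al. (2026) give almost sure rates. The latter paper reaches squared errors $o(n^{-\zeta})$ for every $\zeta<1$ when the gain is large enough, assuming an invariant probability and uniformly bounded Poisson solutions. All of these results rely on a nondegenerate mean drift per iteration, which is absent when $\pi(E)=\infty$.

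Several ideas are borrowed. A functional law of the iterated logarithm with random normalization for additive functionals of Harris processes is due to Touati (1990), and Lemma 1 below is a version with eligibility traces. The Poisson equation technique is that of Benveniste et al. (1990). The transfer of strong limit theorems from sums to linear algorithms appears in Kouritzin (1996). Count-based steps are standard in reinforcement learning (Szepesvári, 1997). The form of (6) is that of Chover (1966). Equation (5) is a Cramér equation of the kind used by Kesten (1973) and Goldie (1991), reached through a discrete version of the time change of Lamperti (1972).

## 3. SPECIAL CASES

The positive recurrent case is considered first. Assumptions A1–A5 of Tadić (2002) include the following, for some $p,q>2$:

- $n\gamma_n\to\gamma$ and $\gamma_n/\gamma_{n+1}=1+O(1/n)$.
- The chain is positive Harris, with invariant probability $\pi$.
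- $\|\phi\|\le f$ and $\overline{|c|^p}\le f^p$, where $\pi(f^{2p})<\infty$.
- The sums $\sum_n\|(P^n-\pi)(\phi P^m\phi^T)\|$ and $\sum_n\|(P^n-\pi)(\phi P^m\bar c)\|$ are bounded, uniformly in $m$, by some $g\in L^q(\pi)$.
- $2\gamma(1-\alpha)\pi(\phi\phi^T)-(1-\rho)I$ is positive definite.

**Theorem 3.** *These conditions, even with $p=q=2$, imply those of Theorem 1 with $h\equiv1$. Consequently,*

$$\limsup_{n\to\infty}n^{1/2}(\log\log n)^{-1/2}\|\theta_n-\theta_*\|=(2\|\Sigma\|)^{1/2}\qquad\text{w.p.1}.$$

The next case covers localized features, such as finitely many tiles or splines. It needs no mixing condition.

**Theorem 4.** *Let H1 and H5(a) hold. Let $\phi$ be bounded and vanish outside a set $B_0$, with $\pi(\phi\phi^T)$ positive definite. Suppose either that $B_0=B$, or that $B_0$ is finite and the chain is irreducible on a countable space. If $\sup_{x\in B_0}P^m\overline{c^2}(x)$ is bounded by a polynomial in $m$, then H2–H4 hold.*

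## 4. EXAMPLES

Consider first the unit-root autoregression, in which the increments $X_{n+1}-X_n$ are independent standard normal variables. It is Harris recurrent, and $\pi$ is Lebesgue measure. Any nondegenerate compact interval $B$ satisfies H5(a) with $\nu$ uniform on $B$. The Gaussian density gives $G(n)\sim(2n)^{1/2}/\Gamma(1/2)$.

Consider next the queue length at departure times in an M/G/1 queue with traffic intensity one, whose service times have moments of all orders. This chain is irreducible and recurrent. Its return time to $0$ is distributed as the total progeny of a critical branching process with finite positive variance. The tail of this time is asymptotic to a multiple of $n^{-1/2}$, so H5 holds with $B=\{0\}$ and $\beta=1/2$.

In both models, the moments of $X_m$ grow polynomially in $m$, uniformly over bounded sets of initial states. Theorem 4 therefore gives the following.

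**Corollary 2.** *In either model, let $c$ have polynomial growth. Let $\phi$ be bounded, with bounded support and components linearly independent in $L^2(\pi)$. Then H1–H5 hold with $\beta=1/2$. In particular, under the remaining conditions of Theorem 2,*

$$\|\theta_n-\theta_*\|\le n^{-1/4}(\log n)^{1/\kappa+o(1)}\qquad\text{w.p.1},$$

*and the exponent $1/\kappa$ is exact if $\Pi\Omega\neq0$.*

For a nondegenerate instance, take the queue with $c(x,y)=y$, $\lambda=1$, $\phi=1_{\{0\}}$ and $\pi(\{0\})=1$. Let $J_*=\sum_m\alpha^mP^m\bar c$. Then $A=1$, $\theta_*=J_*(0)$ and $w=J_*-\theta_*\phi$, and one may take $u=0$. Since $J_*$ is nondecreasing,

$$\Omega\ge\operatorname{Var}\big(X_1+\alpha J_*(X_1)\mid X_0=0\big)>0.$$

For example, $\kappa=1$ when $\gamma=\Gamma(1/4)/(2\Gamma(1/2)\Gamma(3/4))\approx0.835$.

## 5. CONCLUSION

Under H1–H4 and $\gamma\mu>1/2$, an exact law of the iterated logarithm has been obtained for occupation-time steps, whether or not the chain is positive recurrent. Under H5 and a nondegeneracy condition, steps based on the Green function have been shown to lose an explicit power of $\log n$. Theorem 2 identifies this power, but not the remaining factor $(\log n)^{o(1)}$. The range $\gamma\mu\le1/2$, and deterministic steps for null recurrent chains with $\beta\in\{0,1\}$, have not been treated.

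## APPENDIX A. PROOF OF THEOREM 1

The letter $C$ denotes a positive constant that may change from line to line. In pathwise bounds it may depend on the path. Put $\Delta_n=\theta_n-\theta_*$ and

$$A_{n+1}=e_{n+1}(\phi(X_n)-\alpha\phi(X_{n+1}))^T,\qquad \xi_n=e_n\delta_n,\qquad S_n=\sum_{k=1}^n\xi_k.$$

Then

$$\Delta_n=(I-\gamma_nA_n)\Delta_{n-1}+\gamma_n\xi_n.\tag{7}$$

The following known facts are used.

**(F1)** Under H1, a shift-invariant event has probability zero for all initial laws or probability one for all initial laws (Meyn and Tweedie, 1993, Chapter 17).

**(F2)** The shift is conservative and ergodic for $\mathbb P_\pi$. If $Z\in L^1(\mathbb P_\pi)$ has shifts $Z_k$, then $L_n\to\infty$ and $L_n^{-1}\sum_{k=1}^nZ_k\to\mathbb E_\pi Z$ a.e. (Hopf's theorem). If $0<\pi(F)<\infty$, the shift by the first return time $T_1$ to $F$ is measure preserving and ergodic for $\mathbb P_F=\mathbb P_\pi(\cdot\mid X_0\in F)$. Moreover, $\mathbb E_F\sum_{0\le k<T_1}Z_k=\mathbb E_\pi Z/\pi(F)$ (Kac's formula). See Aaronson (1997).

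**(F3)** Consider partial sums of stationary, ergodic, square integrable martingale differences in $\mathbb R^d$. Their linear functionals satisfy Donsker's theorem (Billingsley, 1968, Theorem 23.1). The sums can be coupled with sums of i.i.d. Gaussian vectors of the same covariance, with almost sure error $o((n\log\log n)^{1/2})$ (Berger, 1990; Cuny, 2015, Corollary 2.6). Hence they obey Strassen's functional law.

Let $\psi(t)=(2t\log\log t)^{1/2}$. Let $\mathcal K$ be the set of functions $f(t)=\Omega^{1/2}\int_0^tz(s)\,ds$ on $[0,1]$ with $\int_0^1\|z\|^2\le1$.

**Lemma 1.** *Let H1–H4 hold.*

*(i) There is a constant $K_0<\infty$ such that the following holds w.p.1 for every initial law. First,*

$$L_n\to\infty,\qquad L_n^{-1}\sum_{k=1}^nA_k\to A,\qquad L_n^{-1}\sum_{k=1}^n\|A_k\|\to K_0.\tag{8}$$

*Second, every sequence of integers $n\to\infty$ has a subsequence along which*

$$\max_{k\le n}\|S_k/\psi(L_n)-f(L_k/L_n)\|\to0\tag{9}$$

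*for some $f\in\mathcal K$, and every $f\in\mathcal K$ arises in this way.*

*(ii) Under $\mathbb P_F$, let $0=T_0<T_1<\cdots$ be the visits to $F$. There are stationary ergodic martingale differences $Y_j$ with covariance $\Omega/\pi(F)$ such that, w.p.1,*

$$\max_{T_j-1\le n\le T_{j+1}}\|S_n-(Y_1+\dots+Y_j)\|=o(\sqrt j),\tag{10}$$

$$\|\xi_{T_j}\|+\|e_{T_j}\|\sum_{m\ge1}\rho^m|\delta_{T_j+m}|=o(\sqrt j).\tag{11}$$

*Proof.* Work first under $\mathbb P_\pi$. The $L^2$ norm of $\phi(X_0)\delta_{m+1}$ is $a_m=\pi(\|\phi\|^2P^m\overline{\delta^2})^{1/2}$. By the Minkowski and conditional Jensen inequalities, each of

$$\tilde e_1\delta_1,\qquad \tilde e_1w(X_0),\qquad \rho\tilde e_1w(X_1),\qquad \|\tilde e_0\|\sum_{m\ge1}\rho^m|\delta_m|\tag{12}$$

has $L^2$ norm at most $\sum_m(m+1)\rho^ma_m<\infty$. The same estimate shows that $\sum_m\rho^mP^m\overline{|\delta|}(X_0)<\infty$ a.e. on $\{\tilde e_1\ne0\}$. On that set, $w=\bar\delta+\rho Pw$ at $X_0$. Thus the $D_n$ are square integrable martingale differences. By (2) and H4,

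$$\tilde e_{n+1}\delta_{n+1}=D_{n+1}+\Xi_n-\Xi_{n+1},\qquad \Xi_n=\rho\tilde e_nw(X_n)+u(X_n).\tag{13}$$

Since $L_{n+1}/L_n\to1$, Hopf's theorem applied to squares gives

$$Z_n=o(\sqrt{L_n})\quad\text{a.e., for every }Z\in L^2+L^\infty.\tag{14}$$

The event $\mathcal E=\{\sum_{n\ge0}\rho^n(\|\phi(X_n)\|+|\delta_{n+1}|)<\infty\}$ is shift invariant. By H2 and H3 it holds a.e. on $\{\phi(X_0)\ne0\}$, so it holds a.e. Since $e_n-\tilde e_n=\rho^n(e_0-\tilde e_0)$, replacing $e_n$ by $\tilde e_n$ changes $A_n$ and $\xi_n$ by summable sequences on $\mathcal E$. The stationary version of $A_n$ is integrable with integral $A$, so (8) follows from Hopf's theorem. Also, (12) and (14) give (11).

Under $\mathbb P_F$, put $Y_j=\sum_{T_{j-1}<n\le T_j}D_n$. By Kac's formula, the martingale $\sum_{1\le k\le n\wedge T_1}D_k$ is bounded in $L^2$, with terminal covariance $\Omega/\pi(F)$. Hence the $Y_j$ are stationary ergodic martingale differences. By Doob's inequality, the maxima of the partial sums within successive excursions are square integrable. They are identically distributed, and therefore $o(\sqrt j)$. With (13) and (14), this proves (10).

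The number $N_n$ of visits to $F$ in $[1,n]$ satisfies $N_n/L_n\to\pi(F)$. Thus $\max_{k\le n}|N_k/N_n-L_k/L_n|\to0$, and the assertion about (9) follows from (10) and (F3).

Finally, on $\mathcal E$ the assertions in (i) are unaffected by changing $e_0$ or deleting the first state of the path. Their intersection with $\mathcal E$ is therefore a shift-invariant event, and (F1) extends (i) to every initial law. ∎

For $m\le n$, put

$$\Phi_{n,m}=(I-\gamma_nA_n)\cdots(I-\gamma_{m+1}A_{m+1}),\qquad H_{m,n}=\sum_{m<k\le n}\gamma_k\|A_k\|,$$

$$S^*_{m,n}=\max_{m\le k\le n}\|S_k-S_m\|,\qquad t_n=\sum_{k=1}^n\gamma_kh(X_k).$$

**Lemma 2.** *Fix a path satisfying (8). Suppose that $\gamma_n\to0$ and $\sum_{k\ge n}|\gamma_k-\gamma_{k+1}|\le C_0\gamma_n$. Then, in any norm on $\mathbb R^d$ and the induced matrix norm,*

$$\|\Phi_{n,m}\|\le\exp(H_{m,n}),\qquad \|\Delta_n-\Phi_{n,m}\Delta_m\|\le C_0\exp(H_{m,n})\,\gamma_{m+1}S^*_{m,n}.\tag{15}$$

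*Moreover, for every $M$, uniformly over $n\ge m$ with $\gamma_{m+1}L_n\le M$,*

$$H_{m,n}=O(1),\qquad \Phi_{n,m}=\exp(-(t_n-t_m)A)+o(1)\qquad(m\to\infty).\tag{16}$$

*Proof.* The first inequality is immediate. If $z_m=0$ and $z_k=(I-\gamma_kA_k)z_{k-1}+r_k$, Gronwall's inequality gives

$$\|z_n\|\le\exp(H_{m,n})\max_{m<k\le n}\|r_{m+1}+\dots+r_k\|.\tag{17}$$

Taking $r_k=\gamma_k\xi_k$ and summing by parts proves (15).

For $k>m$ one has $\gamma_k\le C_0\gamma_{m+1}$. So $H_{m,n}$ and $t_n-t_m$ are bounded in the range of (16). The matrices $E_k=\exp(-(t_k-t_m)A)$ satisfy $E_k=(I-\gamma_kA_k)E_{k-1}+r_k$, where

$$r_k=(A_k-h(X_k)A)\,\gamma_kE_{k-1}+O(\gamma_k^2h(X_k)).$$

By (8), the partial sums of $A_k-h(X_k)A$ within $(m,n]$ are uniformly $o(L_n)$. The supremum and the total variation of $\gamma_kE_{k-1}$ on this interval are $O(\gamma_{m+1})$. Summation by parts shows that the partial sums of $r_k$ are $o(1)$. Now apply (17) to $E_k-\Phi_{k,m}$. ∎

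*Proof of Theorem 1.* By (4), $t_n-t_m=\gamma\log(L_n/L_m)+o(1)$ uniformly when $L_n/L_m$ is bounded. In that range, (16) gives

$$\Phi_{n,m}=(L_m/L_n)^{\gamma A}+o(1).\tag{18}$$

Since $\gamma\mu>1/2$, there is $R>1$ with $R^{1/2}\|R^{-\gamma A}\|<1/2$. Let $m_k$ be the first $n$ with $L_n\ge R^k$, and let $z_k=R^k\|\Delta_{m_k}\|/\psi(R^k)$. Lemma 1, (15) and (18) give $z_{k+1}\le z_k/2+O(1)$ for large $k$. Using (15) between consecutive $m_k$ then yields

$$\Delta_n=O(\psi(L_n)/L_n).\tag{19}$$

Let $n\to\infty$ along a sequence satisfying (9). Fix $\eta\in(0,1)$ and choose $m=m(n)$ with $L_m/L_n\to\eta$. Then

$$\frac{L_n\Delta_n}{\psi(L_n)}=\frac{L_n\Phi_{n,m}\Delta_m}{\psi(L_n)}+\sum_{m<k\le n}L_n\gamma_k\Phi_{n,k}\,\frac{S_k-S_{k-1}}{\psi(L_n)}.$$

By (18) and (19), the norm of the first term has upper limit at most $C\eta^{-1/2}\|\eta^{\gamma A}\|$. This tends to zero with $\eta$.

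The weights $L_n\gamma_k\Phi_{n,k}$ are bounded and have bounded total variation in $k$. By summation by parts and (9), $S_k/\psi(L_n)$ may be replaced by $f(L_k/L_n)$ with error $o(1)$. The weights equal $\gamma(L_k/L_n)^{\gamma A-I}+o(1)$ uniformly, and $f$ has bounded variation. So the sum converges to $\gamma\int_\eta^1t^{\gamma A-I}df(t)$. Letting $\eta\to0$ gives

$$\frac{L_n\Delta_n}{\psi(L_n)}\to\gamma\int_0^1t^{\gamma A-I}df(t).$$

By Lemma 1, the limit set is the image of the unit ball of $L^2[0,1]$ under $z\mapsto\gamma\int_0^1t^{\gamma A-I}\Omega^{1/2}z(t)\,dt$. This operator composed with its adjoint is $\Sigma$, so the image is the stated ellipsoid. ∎

## APPENDIX B. PROOFS OF THEOREM 2 AND COROLLARY 1

### B.1 Regeneration

Rescaling $\pi$ does not change $\theta_*$, $\gamma\mu$ or the assertions, so let $\varepsilon_0\pi(B)=1$. The splitting construction is used (Nummelin, 1984). When $X_{n-1}\in B$, with probability $\varepsilon_0$ set $\iota_n=1$ and draw $X_n$ from $\nu$. In all other cases set $\iota_n=0$ and draw $X_n$ from the residual kernel.

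The chain $(X_n,\iota_n)$ is Harris recurrent, and its transitions do not depend on $\iota_n$. It satisfies H2–H4 with the same $A$ and $\Omega$. The restriction of its invariant measure to $F=\{\iota=1\}$ is $\nu$. Lemmas 1 and 2 are applied to this chain, with $h=1_F$ and $C_0=1$.

Condition on $\theta_0$, on the first regeneration time and on the path before it, and restart there. This reduces the problem to the case where $\iota_0=1$, $X_0\sim\nu$, $e_0$ is deterministic and $\theta_0$ is a function of $X_0$. The cycles $(X_n)_{T_{j-1}\le n<T_j}$ are then i.i.d. Let $\mathcal G_j$ be generated by the first $j$ cycles, and let $\tau$ denote a generic cycle length. For $j\ge1$, the variables

$$g_j=\gamma_{T_j},\qquad \sigma_j=\sum_{1\le i<j}g_i=t_{T_j-1},\qquad y_j=\Delta_{T_j-1}$$

are $\mathcal G_j$-measurable.

The renewal function $\mathbb EL_n$ equals $G(n)$. Karamata's Tauberian theorem (Bingham et al., 1987, Sections 1.7 and 8.6) gives

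$$1-\mathbb Ee^{-\tau/t}\sim\frac{\gamma_t}{\gamma\Gamma(1+\beta)},\qquad \mathbb P(\tau>t)\sim\frac{\gamma_t}{\gamma\Gamma(1+\beta)\Gamma(1-\beta)}.\tag{20}$$

Exchangeability and the uniform convergence theorem for regularly varying functions give, for $j'\ge j$,

$$\mathbb E(T_j/T_{j'})=j/j',\qquad g_{j'}/g_j=(T_j/T_{j'})^\beta+o(1).\tag{21}$$

Here $o(1)$ is uniform over $j'$ and over paths as $j\to\infty$. Define

$$\Lambda(p)=\frac{p\,\Gamma(\beta-p)}{\gamma\,\Gamma(1+\beta)\Gamma(1-p)},\qquad 0\le p<\beta.$$

**Lemma 3.**

*(a) $\mathbb P(T_j\ge t)\le Cj\gamma_t$ for all integers $j,t\ge1$, and $\mathbb P(jg_j<1/M)\le C/M$ for all $M>0$.*

*(b) $\sup_j\mathbb E\exp(zjg_j)<\infty$ for every $z>0$.*

*(c) For $0<p<\beta$, the function $m_p(t)=\mathbb E(1+\tau/t)^p$ satisfies $\log m_p(t)\sim\Lambda(p)\gamma_t$ as $t\to\infty$.*

*Proof.* (a) By (20) and Karamata's integral theorem, $t\,\mathbb P(T_j\ge t)\le j\,\mathbb E(\tau\wedge t)\le Cjt\gamma_t$. For the second bound, take the least $t$ with $j\gamma_t<1/M$.

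(b) Fix $R\ge1$. Given $x>0$, let $t$ be the largest integer with $j\gamma_t>x$. If there is none, or if $t<j$, then $\mathbb P(jg_j>x)=0$. Otherwise, for $j$ above a threshold depending only on $R$, (20) gives

$$\mathbb P(jg_j>x)=\mathbb P(T_j\le t)\le e^R\big(\mathbb Ee^{-R\tau/t}\big)^j\le\exp\big(R-R^\beta x/(2\gamma)\big).$$

Choose $R^\beta>2\gamma z$. For the finitely many remaining $j$, the variable $jg_j$ is bounded.

(c) One has $m_p(t)-1=p\int_0^\infty(1+x)^{p-1}\mathbb P(\tau>tx)\,dx$. By Potter's bounds, and Karamata's theorem near $x=0$, this is asymptotic to

$$p\,\mathbb P(\tau>t)\int_0^\infty(1+x)^{p-1}x^{-\beta}dx=p\,\mathbb P(\tau>t)\frac{\Gamma(1-\beta)\Gamma(\beta-p)}{\Gamma(1-p)}.$$

Now use (20). ∎

The last calculation shows that $\Lambda(p)$ is a positive multiple of $\int_0^\infty((1+x)^p-1)x^{-\beta-1}dx$. So $\Lambda$ is strictly convex, and $\Lambda(p)/p$ increases from $1/(\gamma\beta)$ to $\infty$ on $(0,\beta)$. Equation (5) is equivalent to

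$$\Lambda(\beta\kappa/2)=\mu\kappa.\tag{22}$$

Since $\gamma\mu>1/2$, it has exactly one root in $(0,2)$.

### B.2 The upper bound

Fix $0<q<q'<\kappa$. Since $\Lambda(\beta q'/2)<\mu q'$, there are $r>0$ and $\mu'\in(0,\mu)$ such that $a=\beta/2+2r$ satisfies $aq'<\beta$ and $\Lambda(aq')<\mu'q'$. Put $Z_j=T_j^a\exp(-\mu'\sigma_j)$. By Lemma 3(c) and $T_j\ge j$, the sequence $Z_j^{q'}$ is a supermartingale for $j\ge2^{k_0}$, where $k_0\ge1$ is deterministic.

In this subsection, use a norm in which $\|e^{-tA}\|\le e^{-\mu't}$ for $t\ge0$. Put

$$n_k=T_{2^k}-1,\qquad x_k=2^kg_{2^k},\qquad s_k=\sigma_{2^{k+1}}-\sigma_{2^k}\le x_k,$$

$$\zeta_k=1+2^{1-k/2}\max_{j\le2^{k+1}}\|Y_1+\dots+Y_j\|.$$

Then $\sup_k\mathbb E\zeta_k^2<\infty$, and $\zeta_k=O(\sqrt{\log k})$ w.p.1. By (8) and (10), w.p.1 for all large $k$,

$$H_{n_k,n_{k+1}}\le C_1x_k,\qquad S^*_{n_k,n_{k+1}}\le2^{k/2}\zeta_k,$$

where $C_1$ is deterministic. Let $C_2=C_1+\mu'+1$. For $\varepsilon,M>0$ to be chosen, define

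$$\omega_k=\exp\big(-\mu's_k+\varepsilon+C_2x_k1_{\{x_k>M\}}\big).$$

For large $k$, $\|\Phi_{n_{k+1},n_k}\|\le\omega_k$. This follows from (16) when $x_k\le M$, and from (15) otherwise. Also $e^{(C_1+1)x_k}\le e^{C_2M}\omega_k$. Since $2^{k/2}g_{2^k}=(x_kg_{2^k})^{1/2}$, (15) gives

$$\|\Delta_{n_{k+1}}\|\le\omega_k\big(\|\Delta_{n_k}\|+Cg_{2^k}^{1/2}\zeta_k\big),$$

$$\max_{n_k\le n\le n_{k+1}}\|\Delta_n\|\le C\omega_k\big(\|\Delta_{n_k}\|+g_{2^k}^{1/2}\zeta_k\big).$$

Iteration shows that, w.p.1 for all large $k$,

$$W_k:=\max_{n_k\le n\le n_{k+1}}\gamma_{n+1}^{-1/2}\|\Delta_n\|\le C\sum_{i=k_0}^k\zeta_iQ_{ik},\qquad Q_{ik}=\Big(\frac{g_{2^i}}{g_{2^{k+1}}}\Big)^{1/2}\omega_i\cdots\omega_k.\tag{23}$$

By Potter's bounds, with a deterministic $C$,

$$Q_{ik}\le C\cdot\frac{Z_{2^{k+1}}}{Z_{2^i}}\cdot\Big(\frac{T_{2^i}}{T_{2^{k+1}}}\Big)^r\cdot\exp\sum_{l=i}^k\big(\varepsilon+C_2x_l1_{\{x_l>M\}}\big).$$

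Apply Hölder's inequality to the three random factors, with $1/q=1/q'+2/q''$.

- The first has $L^{q'}$ norm at most one, by the supermartingale property.
- By (21) and Jensen's inequality, the second has $L^{q''}$ norm at most $2^{-r'(k+1-i)}$, where $r'=\min(r,1/q'')$.
- For the third, note that $x_l\le2^l\gamma_{T_{2^l}-T_{2^{l-1}}}$. These upper bounds are independent and are distributed as $2x_{l-1}$. By Lemma 3(b), the third factor has $L^{q''}$ norm at most $e^{2\varepsilon(k+1-i)}$ if $M$ is large.

Choose $2\varepsilon<r'\log2$, and then choose $M$. It follows that $\mathbb EQ_{ik}^q$ decays geometrically in $k-i$, uniformly in $i$. Hence $\sup_k\mathbb E(\sum_iQ_{ik})^q<\infty$. By Markov's inequality and the Borel–Cantelli lemma, $\sum_iQ_{ik}\le k^{1/q+o(1)}$ w.p.1. So $W_k\le k^{1/q+o(1)}$. Since $n_k\ge2^k-1$, letting $q\uparrow\kappa$ proves (6).

Since $q<2$, subadditivity and the Cauchy–Schwarz inequality also give

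$$\mathbb E\Big(\sum_i\zeta_iQ_{ik}\Big)^{q/2}\le\sum_i\big(\mathbb E\zeta_i^q\;\mathbb EQ_{ik}^q\big)^{1/2}\le C.$$

Thus the sequence $\{W_k\}$ is tight. This is used below.

### B.3 The lower bound

Assume $\Pi\Omega\ne0$, and return to the Euclidean norm. The proof finds runs of long cycles during which $\gamma_n^{1/2}$ decreases faster than the error. The noise must be controlled throughout each run, so that it cannot cancel the error.

Restart the trace from zero at time $T_j$, and put

$$U_{j,\ell}=\max_{T_j\le n<T_{j+\ell}}\Big\|\sum_{T_j<k\le n}\delta_k\sum_{T_j\le i<k}\rho^{k-1-i}\phi(X_i)\Big\|.$$

This variable depends only on cycles $j+1,\dots,j+\ell$, and its law does not depend on $j$. By (10) with $e_0=0$, and Donsker's theorem,

$$\limsup_{\ell\to\infty}\mathbb P(U_{j,\ell}>z\sqrt\ell)\le Ce^{-z^2/C}.\tag{24}$$

By (11), $S^*_{T_j-1,T_{j+\ell}-1}\le U_{j,\ell}+o(\sqrt j)$, uniformly in $\ell$. Hence (8) and Lemma 2 give the following, w.p.1 as $j\to\infty$, uniformly over $j'>j$ with $j'g_j$ bounded:

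$$\begin{gathered}y_{j'}=\big(e^{-(\sigma_{j'}-\sigma_j)A}+o(1)\big)y_j+r_{j,j'},\\ \|r_{j,j'}\|\le e^{K_0(j'-j)g_j+o(1)}\big(g_jU_{j,j'-j}+o(\sqrt{g_j})\big).\end{gathered}\tag{25}$$

**Step 1: starting points.** Call $j$ *ready* if

$$M^{-1}\le jg_j\le M,\qquad \|y_j\|\le M\sqrt{g_j},\qquad \|\Pi y_j\|\ge\sqrt{g_j}/M.$$

Given $\eta>0$, there is $M$ such that, for all large $k$, the interval $[2^k,2^{k+1}]$ contains a ready index with probability at least $1-\eta$.

To see this, put $j=2^k$. By Lemma 3 and the tightness of $W_k$, there is $M_0$ such that the following event has probability at least $1-\eta/2$:

$$M_0^{-1}\le ig_i\le M_0\ \text{ for }j\le i\le2j,\qquad \|\Delta_n\|\le M_0/\sqrt j\ \text{ for }n_k\le n\le n_{k+1}.$$

For $a\in(0,1)$, put $j'=j+\lfloor aj\rfloor$, $m=T_j-1$ and $n=T_{j'}-1$. On this event, (7), (8) and summation by parts give

$$\Big\|\frac{y_{j'}-y_j}{g_j\sqrt{aj}}-\frac{S_n-S_m}{\sqrt{aj}}\Big\|\le K_0M_0\sqrt a+o(1)+2\Big(1-\frac{g_{j'}}{g_j}\Big)\frac{S^*_{m,n}}{\sqrt{aj}}.$$

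By (21), $\limsup_k\mathbb E(1-g_{j'}/g_j)\le a$. By (10) and (F3), $S^*_{m,n}/\sqrt{aj}$ has a limiting tail bound as in (24), independent of $a$. So the right-hand side tends to zero in probability when $k\to\infty$ and then $a\to0$.

On the other hand, $\Pi(S_n-S_m)/\sqrt{aj}$ converges in law to $N(0,\Pi\Omega\Pi^T)$, which has no atom at zero. Thus, for a small fixed $a$, the event above and the bound $\|\Pi(y_{j'}-y_j)\|\ge\sqrt{g_j}/C$ hold together with probability at least $1-\eta$ for large $k$. Then $j$ or $j'$ is ready, provided $M$ is large enough.

**Step 2: stages.** Put $p=\beta\kappa/2$, $v=\Lambda'(p)$ and $\vartheta=\beta v/2-\mu$. By (22) and strict convexity,

$$\vartheta>0,\qquad pv-\Lambda(p)=\kappa\vartheta.$$

Fix $0<\varepsilon<\min(1,\vartheta/2)$ such that no eigenvalue of $A$ has real part in $(\mu,\mu+\varepsilon]$. For $s>0$, let $j^+$ be the first index with $\sigma_{j^+}-\sigma_j\ge s$. In this step, probabilities are conditional on $\mathcal G_j$ with $T_j=t$. They depend only on $t$.

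For $p'\in(0,\beta)$, the process

$$\frac{(T_i/t)^{p'}}{\prod_{j\le l<i}m_{p'}(T_l)},\qquad i\ge j,$$

is a positive martingale. It converges while $T_i\to\infty$, so $\sum_lg_l=\infty$ and $j^+<\infty$. By Lemma 3(c), its denominator at $j^+$ is $\exp(s\Lambda(p')+o(1))$, uniformly as $t\to\infty$. The same martingale with an exponent $p''\in(p',\beta)$ bounds $\mathbb E(T_{i\wedge j^+}/t)^{p''}$ uniformly in $i$, which gives uniform integrability. Optional stopping yields

$$\mathbb Ee^{p'\Theta}\to e^{s\Lambda(p')}\quad(t\to\infty),\qquad\text{where }\Theta=\log(T_{j^+}/T_j).$$

Now follow the usual argument for Cramér's lower bound. Choose $x>0$ so small that $\Lambda(p+x)-x(v+\varepsilon)$ and $\Lambda(p-x)+x(v-\varepsilon)$ are both less than $\Lambda(p)$. For large $s$, the event $\{|\Theta-vs|>\varepsilon s\}$ then contributes at most $\frac12e^{s\Lambda(p)}$ to $\mathbb Ee^{p\Theta}$ in the limit $t\to\infty$. Since $p<1$, it follows for large $s$ that

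$$\liminf_{t\to\infty}\mathbb P(|\Theta-vs|\le\varepsilon s)\ge\tfrac12e^{-(\kappa\vartheta+p\varepsilon)s}\ge3e^{-(\kappa\vartheta+\varepsilon)s}.\tag{26}$$

Fix $s$ so large that (26) holds and, with $\chi=e^{-(\mu+\varepsilon)s}$,

$$\|e^{-sA}y\|\ge2\chi\|y\|\ \text{ on the range of }\Pi,\qquad \|e^{-sA}y\|\le\tfrac12\chi\|y\|\ \text{ on }\ker\Pi,\tag{27}$$

and $e^{-(\mu+\vartheta-\varepsilon)s}\le\chi/2$. For large $t$, on the event in (26), relation (21) gives

$$e^{-(\mu+\vartheta+\varepsilon)s}\le(g_{j^+}/g_j)^{1/2}\le e^{-(\mu+\vartheta-\varepsilon)s}\le\chi/2.\tag{28}$$

Also $(j^+-j)g_{j^+}\le s+1$. Hence $(j^+-j)g_j\le M_1$ on that event, for a constant $M_1$.

Say that the *stage* from $j$ succeeds if $|\Theta-vs|\le\varepsilon s$ and $U_{j,j^+-j}\le K/\sqrt{g_j}$. Apply (24) with $\ell=\lfloor M_1/g_j\rfloor$. Together with (26), it shows that $K$ can be fixed so that, for all large $j$, a stage succeeds with conditional probability at least $e^{-(\kappa\vartheta+\varepsilon)s}$.

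Let $C_3=\|\Pi\|+\|I-\Pi\|$, and define

$$V(y)=\|\Pi y\|-\frac{\|(I-\Pi)y\|}{2C_3M^2}.$$

This function is $C_3$-Lipschitz, and $V(y_j)\ge\sqrt{g_j}/(2M)$ for ready $j$. The slack in (27) ensures that $V(\Phi y)\ge\chi V(y)$ for all $y$ whenever $\Phi$ is close enough to $e^{-sA}$. Therefore (25) gives, w.p.1, for all successful stages with $j$ large and $jg_j$ below a fixed bound,

$$V(y_{j^+})\ge\chi V(y_j)-K_1\sqrt{g_j},\qquad K_1=C_3(Ke^{K_0M_1}+1).\tag{29}$$

**Step 3: the launch.** Put $K_2=1+2K_1/\chi$ and $z_0=1/(16C_3M)$. Fix an integer $R$ with $R^{\beta/2}>4MK_2$. Starting from a ready $j$, put $\ell=\lfloor a'/g_j\rfloor$ and $j_0=j+\ell$. Say that the *launch* succeeds if

$$RT_j\le T_{j_0}-T_j<R'T_j\qquad\text{and}\qquad U_{j,\ell}\le z_0/\sqrt{g_j}.$$

The integer $R'$ and the constant $a'\in(0,1)$ are chosen next.

The lower bound on $T_{j_0}-T_j$ holds if one of the $\ell$ cycles is longer than $RT_j$. By (20), Lemma 3(a) and (24), the conditional probability of success has lower limit at least

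$$1-\exp(-a'R^{-\beta}/C)-Ca'(R')^{-\beta}-C\exp\big(-z_0^2/(Ca')\big).$$

For $R'$ large, this is positive for all small $a'$. Fix such $R'$ and $a'$, with also $(e^{a'\|A\|}-1)M+e^{K_0a'}z_0<4z_0$. Then, for large $j$, the launch succeeds with conditional probability at least some $p_0>0$.

W.p.1, every successful launch with $j$ large satisfies $\|y_{j_0}-y_j\|\le4z_0\sqrt{g_j}$, by (25). Using (21),

$$V(y_{j_0})\ge\frac{\sqrt{g_j}}{4M}\ge K_2\sqrt{g_{j_0}},\qquad j_0g_{j_0}\le M+1.\tag{30}$$

**Step 4: runs.** The *run at level $k$* starts at the first ready index in $[2^k,2^{k+1}]$, if there is one. It consists of a launch followed by the stages $j_{i+1}=j_i^+$, $0\le i<N$, where

$$N=\Big\lfloor\frac{(1-\varepsilon)\log k}{(\kappa\vartheta+\varepsilon)s}\Big\rfloor.$$

The run succeeds if the launch and all the stages succeed. By the strong Markov property, for large $k$ this has conditional probability at least $p_0k^{\varepsilon-1}$, given the past at the ready index.

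Consider a successful run with $k$ large. By (28), $j_{i+1}g_{j_{i+1}}\le\frac14j_ig_{j_i}+s+1$. So $j_ig_{j_i}\le M+2s+2$ throughout, and (29) applies to every stage. Since $\sqrt{g_{j_i}}\le(\chi/2)^i\sqrt{g_{j_0}}$, relations (29) and (30) give

$$\chi^{-N}V(y_{j_N})\ge V(y_{j_0})-\frac{2K_1}{\chi}\sqrt{g_{j_0}}\ge\sqrt{g_{j_0}}.$$

Using (28) again,

$$C_3\|y_{j_N}\|/\sqrt{g_{j_N}}\ge e^{(\vartheta-2\varepsilon)sN}.\tag{31}$$

Readiness, the upper bound in the launch and the lower bound in (28) imply that $1/g_{j_N}$ and $j_N$ are at most $2^kk^C$, with $C$ deterministic. By regular variation, $n=T_{j_N}-1$ then satisfies $\log\log n\le\log k+O(1)$. At this $n$, (31) gives

$$\frac{\log\big(G(n)^{1/2}\|\Delta_n\|\big)}{\log\log n}\ge\frac{(1-\varepsilon)(\vartheta-2\varepsilon)}{\kappa\vartheta+\varepsilon}-o(1).\tag{32}$$

It remains to show that infinitely many runs succeed. Take $k_m=\lfloor m\log^2m\rfloor$. For large $m$, one has $2^{k_m}k_m^C<2^{k_{m+1}}$. So success at level $k_m$ is decided before the run at level $k_{m+1}$ starts.

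Let $\mathcal R_m$ be the event that level $k_m$ has a ready index, and put $p_m=p_0k_m^{\varepsilon-1}$. Then $\sum_mp_m=\infty$, and $\mathbb P(\mathcal R_m)\ge1-\eta$ for large $m$. Markov's inequality, applied to the partial sums of $\sum_mp_m1_{\mathcal R_m^c}$, shows that $\sum_mp_m1_{\mathcal R_m}=\infty$ with probability at least $1-2\eta$. On that event, Lévy's conditional Borel–Cantelli lemma gives infinitely many successful runs w.p.1.

The constant on the right of (32) does not depend on $\eta$. Letting $\eta\to0$ and then $\varepsilon\to0$ proves equality in (6). ∎

*Proof of Corollary 1.* Apply Lemma 3(a) to the auxiliary sequence $\gamma_t=1/(1+G(t))$. By the Borel–Cantelli lemma, $G(T_{2^k})\le2^kk^{1+\varepsilon}$ for large $k$, w.p.1. So the number of regenerations up to time $n$ is at least $G(n)/(C(\log n)^{1+\varepsilon})$ for large $n$. By (F1) and Hopf's theorem, the same bound holds for the occupation time $L_n$ of Theorem 1. That theorem now gives the claim. ∎

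## APPENDIX C. PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* The step conditions give $|\gamma_n-\gamma_{n+1}|=O(n^{-2})$, and hence (4). Inequality (3) gives $\gamma\mu>1/2$.

One has $\overline{|c|}\le f$, $\overline{\delta^2}\le C(f^2+Pf^2)$ and $f^2\in L^2(\pi)$. Since $P$ is a contraction on $L^2(\pi)$, H2 and H3 follow from the Cauchy–Schwarz inequality.

Finally, $\bar\delta=\bar c+(\alpha P\phi-\phi)^T\theta_*$ and $\pi(\phi w)=0$. Therefore

$$\sum_n\|P^n(\phi w)\|\le(1+2\|\theta_*\|)\,g/(1-\rho)\qquad\pi\text{-a.e.}$$

So $u=\sum_nP^n(\phi w)$ belongs to $L^2(\pi)$ and satisfies H4. ∎

*Proof of Theorem 4.* Since $\pi(B_0)<\infty$, the polynomial bound gives H2 and H3. It also shows that $f=\phi w$ is bounded. This function vanishes outside $B_0$, and $\pi(f)=0$. The construction of a bounded potential for it is classical (Neveu, 1972; Nummelin, 1984).

Let $T\ge1$ be the first regeneration time, and let $Z$ be the number of visits to $B_0$ before $T$. From any state of $B_0$, regeneration occurs within a bounded number of steps with probability bounded below. Hence $\sup_x\mathbb E_xZ^2<\infty$, and $u(x)=\mathbb E_x\sum_{n<T}f(X_n)$ is bounded.

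Conditioning on the first step gives $u=f+Pu-\varepsilon_01_B\nu(u)$. By Kac's formula, $\nu(u)$ is a multiple of $\pi(f)=0$. Thus $u-Pu=f$. The martingale

$$\sum_{k<n}\big(u(X_{k+1})-Pu(X_k)\big)=u(X_n)-u(X_0)+\sum_{k<n}f(X_k),$$

stopped at $T$, is bounded in norm by $C(1+Z)$. So its quadratic variation has finite mean when $X_0\sim\nu$. By Kac's formula, this mean is a positive multiple of the integral in H4. ∎
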